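\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\order}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\ain}{a^{\rm in}}
\newcommand{\aout}{a^{\rm out}}
\newcommand{\bout}{b^{\rm out}}
\newcommand{\hp}{\hat{p}}
\newcommand{\kb}{\bar{k}}
\newcommand{\Prob}{\mathrm{Prob}}

\title{Tailored ensembles of directed graphs:\\ an elementary proof of the entropy formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Roberts, Coolen and Schlitt for the Shannon entropy of directed random graphs with prescribed degree statistics and degree-degree correlations. Fourier representations and saddle-point integration are replaced by the exchange of end points between arcs, and the partition function is never evaluated. We assume that the degrees have a finite $k\log k$ moment (without which the formula diverges), that they obey a law of large numbers at a rate met by independent draws, and that the wiring kernel has a limit for which the order parameter equations are solvable. The degrees and the kernel may be unbounded, and the kernel may have zeros.
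\end{abstract}

\section{Introduction}

To judge how much of a network is explained by its degrees and their correlations, one needs to know how many other networks share them. Tailored random graph ensembles \cite{Annibale} turn this question into the calculation of an entropy. For directed graphs on $N$ nodes, Roberts, Coolen and Schlitt \cite{RCS} found that the entropy per node has three parts. The first depends only on $N$ and the average degree. From it one subtracts the relative entropy of the degree distribution with respect to a product of Poisson laws, and a multiple of the mutual information between the degrees at the two ends of an arc. Their derivation writes the degree constraints as Fourier integrals, introduces four families of order parameters, and applies steepest descent formally, both to the partition function and to the degree correlations.

Entropies of this kind have been approached in several ways. Saddle-point methods are used also in \cite{Bianconi}. Peixoto \cite{Peixoto} counts pairings of half-edges \cite{Bollobas} in block models, treating repeated edges in a sparse approximation; our expression (\ref{eq:Nstar}) is essentially his count, with degree pairs as blocks. That excluding loops and repeated edges costs only a subexponential factor is known for the ordinary configuration model \cite{BR}. The closest rigorous work is that of Bordenave and Caputo \cite{BC}, extended to marked graphs in \cite{DA}, where graphs with given neighbourhood statistics are counted by means of a coloured configuration model and local weak convergence. The $k\log k$ condition appears there too. In the ensembles of \cite{RCS}, however, the correlations are not imposed directly, so one must also find which correlations a given kernel produces. Related questions have been treated by Laplace's method for bounded degrees \cite{Hurd}, and by large deviations for random tables with bounded costs \cite{DLP}.

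Here we prove the entropy formula, equation (3.9) of \cite{RCS}, together with the accompanying formula (3.8) for the degree correlations. We assume a finite $k\log k$ moment, a quantitative law of large numbers for the degrees, and a convergent kernel whose order parameter equations have a solution; see section \ref{sec:def}. The proof rests on the fact that the probability of a graph depends only on its table of arc counts between degree classes. In section \ref{sec:count} we count the graphs with a given table by shuffling one of them. In appendix \ref{app:W} we find the typical table from detailed balance. Section \ref{sec:main} combines the two. Appendix \ref{app:degrees} is not needed for this proof. It deals with a point left open in the definition of the ensemble, namely that independently drawn degrees need not belong to any graph. Section \ref{sec:distance} deduces the distance formula of \cite{RCS} for bounded degrees and positive continuous kernels.

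The tools are borrowed. Exchanging end points is the switching method of graph enumeration \cite{McKay}, and the shuffle is that of Fisher and Yates in the form of \cite{Durstenfeld}. Obtaining a variance bound from detailed balance is the idea of exchangeable pairs \cite{Chatterjee}. Identifying a limit by products around cycles is the method of cyclical invariance \cite{BGN,GNB}. Our contribution is the way they are combined, in particular the use of a shuffle that skips forbidden exchanges.

Our notation is as follows. A graph $\bc$ has $N\geq 2$ labelled nodes and no loops or repeated arcs; a multigraph may have both. We put $c_{ij}=1$ if there is an arc $j\to i$, with tail $j$ and head $i$, and $c_{ij}=0$ otherwise. The \emph{type} of node $i$ is its degree pair $\vec{k}_i=(k_i^{\rm in},k_i^{\rm out})$, and $\bk=(\vec{k}_1,\ldots,\vec{k}_N)$. Types are denoted by $a,b$, and we write
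\[
|a|=1+\ain+\aout,\qquad \|f\|=\sum_a|a|\,|f(a)|,\qquad \eta(u)=u\log u,\quad \eta(0)=0 .
\]
A graph has $n_a$ nodes of type $a$, empirical degree distribution $\hp(a)=n_a/N$, and $N\hat{k}$ arcs. An arc lies in the \emph{cell} $(a,b)$ if its head has type $a$ and its tail has type $b$. The numbers $e_{ab}$ of arcs in the cells form the \emph{table} $e$.

\section{Directed graphs with a controlled table of arc counts}
\label{sec:count}

\subsection{Definition of the problem}

Let $e$ be the table of some graph on $N$ nodes. We want the number $\cN(e)$ of all such graphs. The table has the row and column sums
\begin{equation}
\sum_b e_{ab}=\ain n_a,\qquad \sum_a e_{ab}=\bout n_b,
\label{eq:margins}
\end{equation}
so together with $N$ it determines every $n_a$.

Put $K=\lceil N^{1/8}\rceil$ and call a type $a$ \emph{light} if $|a|\leq K$. There are at most $K^2$ light types. A cell, and any arc in it, is light if both its types are light, and \emph{heavy} otherwise. Our errors will be measured by
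\begin{equation}
M=K^4+\mbox{number of heavy arcs}.
\end{equation}
Note that the table has at most $M$ nonzero entries.

The basic operation replaces two arcs $j\to i$ and $j'\to i'$ by $j'\to i$ and $j\to i'$. We say that $j'\to i'$ is \emph{blocked} for $j\to i$ if $j'$ is $i$ or an in-neighbour of $i$, or if $i'$ is $j$ or an out-neighbour of $j$. If it is not blocked, the two new arcs are distinct, are not loops, and were not present before.

\subsection{Entropy evaluation}
\label{sec:shuffle}

Fix one of the $N!/\prod_a n_a!$ assignments of types to nodes. By relabelling, each of them occurs in some graph with table $e$. Give node $i$ a set of $k_i^{\rm in}$ labelled in-stubs and $k_i^{\rm out}$ labelled out-stubs, and give cell $(a,b)$ a set of $e_{ab}$ labelled slots. A \emph{filling} puts into each slot of each cell $(a,b)$ an in-stub of a node of type $a$ and an out-stub of a node of type $b$, using every stub once. There are $\prod_a(\ain n_a)!\,(\aout n_a)!$ fillings.

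Reading slots as arcs turns a filling into a multigraph with table $e$. We call the filling \emph{simple} if this is a graph. Each graph with the given types and table comes from exactly $\prod_{ab}e_{ab}!\prod_i k_i^{\rm in}!\,k_i^{\rm out}!$ fillings, since we may assign its arcs to slots and then stubs to its arcs. Hence $\cN(e)/\cN^\star(e)$ is the fraction of fillings that are simple, where
\begin{equation}
\cN^\star(e)=\frac{N!}{\prod_{ab}e_{ab}!}\;\prod_a\frac{(\ain n_a)!\,(\aout n_a)!}{n_a!\,(\ain!\,\aout!)^{n_a}} .
\label{eq:Nstar}
\end{equation}

To bound this fraction from below, we start from one simple filling and shuffle it. Take a light type $b$, and number the light slots with tail type $b$ as $1,\ldots,\ell$. For $s=1,\ldots,\ell$ in turn, either leave slot $s$ alone, or exchange its out-stub with that of a later slot whose current arc is not blocked for the arc in $s$. Do this for every light type, and then do the same with the in-stubs. The filling stays simple throughout. Different sequences of choices give different fillings, because the stub that a step leaves in its slot is never moved again.

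A light arc $j\to i$ has at most $2K^2$ light arcs blocked for it. Indeed, node $i$ and its in-neighbours number at most $K$, as do $j$ and its out-neighbours, and no node meets more than $K$ light arcs. Step $s$ therefore offers at least $\max(1,\ell-s+1-2K^2)$ choices. The product of these numbers is $(\ell-2K^2)_+!$, where $y_+=\max(y,0)$.

Let $h_b$ be the number of heavy arcs with tail type $b$, so that $\ell=\bout n_b-h_b$. Since $\bout n_b\leq N^2$, we have
\[
(\ell-2K^2)_+!\;\geq\;(\bout n_b)!\;N^{-2h_b-4K^2}.
\]
For a type that is not light we make no choices, but then $h_b=\bout n_b$ and so $1\geq(\bout n_b)!\,N^{-2h_b}$. Multiplying over all types, the out-stubs give at least $N^{-4M}\prod_b(\bout n_b)!$ outcomes. The same argument applies to the in-stubs, and therefore
\begin{equation}
N^{-8M}\,\cN^\star(e)\;\leq\;\cN(e)\;\leq\;\cN^\star(e).
\label{eq:sandwich}
\end{equation}

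\subsection{Final expression for the number of graphs}

For $1\leq n\leq N^2$ we have $\log n!=n\log N+N\eta(n/N)-n+\order(\log N)$, and for $n=0$ there is no error. We apply this to all factorials in (\ref{eq:Nstar}) except $\ain!$ and $\aout!$. Only $\order(M)$ of them have a nonzero argument, so
\begin{align}
\frac1N\log\cN(e)={}&\hat{k}(\log N-1)
+\sum_a\Big[\eta(\ain\hp(a))+\eta(\aout\hp(a))-\eta(\hp(a))-\hp(a)\log(\ain!\,\aout!)\Big]
\nonumber\\
&-\sum_{ab}\eta\Big(\frac{e_{ab}}{N}\Big)+\order\Big(\frac{M\log N}{N}\Big).
\label{eq:count}
\end{align}
This holds for the table of any graph, with an absolute constant in the error term.

\section{Directed graphs with controlled degree statistics and wiring kernel}
\label{sec:main}

\subsection{Definition of the problem}
\label{sec:def}

The ensemble of \cite{RCS} first draws a degree sequence from a law $\mu$, and then draws a graph with those degrees:
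\begin{equation}
P(\bc)=\mu(\bk(\bc))\,\frac{w(\bc)}{Z(\bk(\bc))},\qquad
w(\bc)=\prod_{i\neq j}x(\vec{k}_i,\vec{k}_j)^{c_{ij}}\big[1-x(\vec{k}_i,\vec{k}_j)\big]^{1-c_{ij}} .
\label{eq:ensemble}
\end{equation}
Here $Z(\bk)$ is the sum of $w$ over the graphs with degrees $\bk$, and we call $\bk$ \emph{admissible} if $Z(\bk)>0$. The link probabilities $x(a,b)\in[0,1]$ may depend on $N$ and $\hp$. Writing $\bra\ldots\ket$ for averages over $P$, we seek the entropy per node $S=-N^{-1}\bra\log P(\bc)\ket$.

We are given a degree distribution $p$ and a kernel $Q(a,b)\geq0$, and let $N\to\infty$, if necessary along a subsequence. Our assumptions are the following.
\begin{itemize}
\item[(A1)] The mean in- and out-degrees of $p$ have the same value $\kb>0$, and $\sum_a p(a)|a|\log|a|<\infty$.
\item[(A2)] The law $\mu$ is carried by admissible sequences, is invariant under relabelling of the nodes, and satisfies $\bra\|\hp-p\|\ket=o(1/\log N)$.
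\item[(A3)] There is a scale factor $\lambda=\lambda(N,\hp)>0$ such that, for all fixed $a,b$ in the support of $p$, we have $x(a,b)\to0$ and $\lambda x(a,b)\to Q(a,b)$ as $N\to\infty$ and $\|\hp-p\|\to0$.
\item[(A4)] There are functions $R_1,R_2\geq 0$ such that $W(a,b)=R_1(a)Q(a,b)R_2(b)$ has the marginals
\begin{equation}
\sum_bW(a,b)=W_1(a)\equiv\ain p(a)/\kb,\qquad \sum_aW(a,b)=W_2(b)\equiv\bout p(b)/\kb .
\label{eq:Wmargins}
\end{equation}
\end{itemize}

These make the setting of \cite{RCS} explicit. Given finite means, the moment condition in (A1) is exactly what makes the degree term of the entropy formula finite. Assumption (A4) restates the order parameter equations (3.7) of \cite{RCS}, by which $W$ is defined there.

The link probabilities in \cite{RCS} are $x(a,b)=\hat{k}Q(a,b|\hp)/N$. They satisfy (A3) if each $Q(a,b|\hp)$ is continuous at $\hp=p$, and also if $\hp$ enters only through the normalising constant of the kernel. For unbounded kernels this expression may exceed 1 on pairs of hubs. It can then be replaced by any value in $[0,1]$, since (A3) concerns fixed types only.

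Assumption (A2) is all that we need of the independent degrees of \cite{RCS}. Let $\tau(L)=\sum_{|a|>L}|a|p(a)$. By (A1),
\begin{equation}
\tau(K)\leq\frac{1}{\log K}\sum_{|a|>K}p(a)|a|\log|a|=o(1/\log N).
\label{eq:tail}
\end{equation}
If $\tilde{p}$ is the empirical distribution of $N$ independent draws from $p$, the mean of $|\tilde{p}(a)-p(a)|$ is at most $\min(N^{-1/2},2p(a))$. Hence
\begin{equation}
\mathbb{E}\|\tilde{p}-p\|\leq K^3N^{-1/2}+2\tau(K)=o(1/\log N),
\label{eq:iid}
\end{equation}
which is the rate required in (A2). Independent draws need not be admissible, however, as their in- and out-degrees may have different totals. In that case some convention is needed to make (\ref{eq:ensemble}) a probability distribution. The result below holds for every convention that respects (A2), and appendix \ref{app:degrees} examines two natural ones.

\subsection{Entropy evaluation}

The weight $w(\bc)$ depends only on the table of $\bc$, and $\mu$ and $Z$ depend only on the numbers $n_a$. Graphs with the same table are thus equally likely, so
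\begin{equation}
S=\frac1N\bra\log\cN(e)\ket+\frac1N H[e],
\label{eq:split}
\end{equation}
where $H[e]$ is the Shannon entropy of the random table. A table is specified by its number of nonzero entries, which takes at most $N^2$ values, and by at most $M$ triples $(a,b,e_{ab})$, each of which takes at most $N^6$ values. Hence $H[e]\leq(2+6\bra M\ket)\log N$. Every heavy arc meets a node that is not light, so (A2) and (\ref{eq:tail}) give
\[
\bra M\ket\leq K^4+N\tau(K)+N\bra\|\hp-p\|\ket=o(N/\log N).
\]
The last term of (\ref{eq:split}) and the averaged error term of (\ref{eq:count}) therefore both tend to zero.

It remains to average the explicit terms of (\ref{eq:count}). Since $|\hat{k}-\kb|\leq\|\hp-p\|$, the first one gives $\kb(\log N-1)+o(1)$. For the two sums we use that, for all $a$ and $b$,
\begin{equation}
\hp(a)\to p(a),\qquad e_{ab}/N\to\kb\,W(a,b)\qquad\mbox{in probability}.
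\label{eq:limits}
\end{equation}
The first limit follows from (A2), and the second is proved in appendix \ref{app:W}. As $\hp(a)\leq1$ and $e_{ab}/N\leq|a|$, the average of each summand converges to its value at the limit (\ref{eq:limits}).

To exchange limit and summation we use dominated convergence in the following form, which is Fatou's lemma applied to $g_N\pm f_N$. If $|f_N|\leq g_N$, if $f_N\to f$ and $g_N\to g$ termwise, and if $\sum g_N\to\sum g<\infty$, then $\sum f_N\to\sum f$. The bounds come from
\[
|\eta(u)|\leq 3u\log z+z^{-3}\qquad(z\geq1,~0\leq u\leq z).
\]
This is clear for $u\geq z^{-3}$, and follows from $u\log(z^{-3}/u)\leq z^{-3}$ otherwise. Taking $z=|a|$ and $z=|a||b|$, we bound the absolute values of the two summands in (\ref{eq:count}) by
\[
4\hp(a)|a|\log|a|+3|a|^{-3}
\qquad\mbox{and}\qquad
3\frac{e_{ab}}{N}\log(|a||b|)+|a|^{-3}|b|^{-3}.
\]
We take for $g_N$ the averages of these bounds, which converge termwise by (\ref{eq:limits}). We have $\sum_a|a|^{-3}<\infty$, and (\ref{eq:margins}) gives
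\[
\sum_{ab}\frac{e_{ab}}{N}\log(|a||b|)=\sum_a\hp(a)(|a|-1)\log|a| ,
\]
with the same identity for the limits by (\ref{eq:Wmargins}). Finally $\hp(a)=0$ for $|a|>2N$, so
\[
\sum_a\big\bra|\hp(a)-p(a)|\big\ket\,|a|\log|a|\;\leq\;\log(2N)\,\bra\|\hp-p\|\ket+\sum_{|a|>2N}p(a)|a|\log|a|\;\to\;0 .
\]
Thus $\sum g_N\to\sum g<\infty$ in both cases, and we obtain, with absolutely convergent sums,
\begin{align}
S={}&\kb(\log N-1)+\sum_a\big[\eta(\kb W_1(a))+\eta(\kb W_2(a))\big]-\sum_{ab}\eta(\kb W(a,b))
\nonumber\\
&-\sum_ap(a)\log\big[p(a)\,\ain!\,\aout!\big]+o(1).
\label{eq:nearly}
\end{align}

\subsection{Final expression for the entropy}

The terms containing $\eta$ in (\ref{eq:nearly}) add up to $\kb\log\kb-\kb\sum_{ab}W\log(W/W_1W_2)$. The Poisson law $\pi_{\kb}(k)={\rm e}^{-\kb}\kb^k/k!$ satisfies
\[
\sum_ap(a)\log[\pi_{\kb}(\ain)\pi_{\kb}(\aout)]=2\kb(\log\kb-1)-\sum_ap(a)\log(\ain!\,\aout!).
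\]
Substituting both into (\ref{eq:nearly}) gives the main result of \cite{RCS}.

\medskip\noindent
\textbf{Theorem.} \emph{Under assumptions (A1)--(A4), the fraction of arcs in each cell $(a,b)$ converges in probability to $W(a,b)=R_1(a)Q(a,b)R_2(b)$, and the entropy per node of the ensemble (\ref{eq:ensemble}) is}
\begin{align}
S={}&\kb\big[\log(N/\kb)+1\big]-\sum_ap(a)\log\Big[\frac{p(a)}{\pi_{\kb}(\ain)\pi_{\kb}(\aout)}\Big]
\nonumber\\
&-\kb\sum_{ab}W(a,b)\log\Big[\frac{W(a,b)}{W_1(a)W_2(b)}\Big]+o(1).
\label{eq:final}
\end{align}

\medskip
The proof shows why the kernel enters (\ref{eq:final}) only through $W$. The kernel serves to select a table, the choice of table carries negligible entropy, and the number of graphs with a given table has nothing to do with the kernel.

\section{Structural distance between ensembles with bounded degrees}
\label{sec:distance}

The distance formula of \cite{RCS} follows from the theorem, under narrower assumptions. Let $p_A$ and $p_B$ satisfy (A1) and have the same finite support. Let the link probabilities be $\hat{k}Q_A(a,b|\hp)/N$ and $\hat{k}Q_B(a,b|\hp)/N$, with kernels that are strictly positive and continuous on the set of all distributions $\hp$ on that support. Let $\mu_A$ and $\mu_B$ describe independent draws conditioned on admissibility, for sizes $N$ where this is possible. For large $N$ the two ensembles have the same admissible sequences. By the appendices, (A2) and (A4) hold, and both conditioning events have probability at least $N^{-C}$ for some constant $C$. With $D$ the Kullback-Leibler divergence, it follows that $N^{-1}D(\mu_A\|\mu_B)\to D(p_A\|p_B)$.

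Consider the hybrid ensemble $P_h$ with degree law $\mu_A$ and kernel $Q_B$, and let $W_{AB}$ be its limiting distribution of arcs over cells. Since $P_h/P_B=\mu_A/\mu_B$,
\[
D(P_A\|P_B)=D(\mu_A\|\mu_B)+N(S_h-S_A)+\bra\log P_h\ket_h-\bra\log P_h\ket_A .
\]
By (\ref{eq:final}), $S_h-S_A\to\kb_A\sum_{ab}[\eta(W_A)-\eta(W_{AB})]$. Moreover, $\log P_h$ equals $\sum_{ab}e_{ab}\log Q_B(a,b|\hp)+\order(1)$ plus a function of the degrees, and that function has the same average under $P_h$ and $P_A$. The last two terms, divided by $N$, therefore tend to
\[
\kb_A\sum_{ab}(W_{AB}-W_A)\log Q_B(a,b|p_A)=\kb_A\sum_{ab}(W_{AB}-W_A)\log W_{AB}.
\]
Here the sums run over cells with $\ain\bout>0$, and the factors $R_1,R_2$ drop out because $W_A$ and $W_{AB}$ have equal marginals. Adding up,
\begin{equation}
\lim_{N\to\infty}N^{-1}D(P_A\|P_B)=D(p_A\|p_B)+\kb_A\,D(W_A\|W_{AB}).
\end{equation}
Symmetrising in $A$ and $B$ gives equation (4.7) of \cite{RCS}.

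\section{Tests and comparisons}

\subsection{Simple special cases}

For $x=\hat{k}/N$ all graphs with given degrees are equally likely. Here $Q=1$, and (A4) holds with $R_1=W_1$ and $R_2=W_2$. The last sum in (\ref{eq:final}) vanishes, which leaves the formula (2.19) of \cite{RCS} for ensembles constrained by their degree distribution alone. If moreover every node has type $(1,1)$, we get $S=\log N-1+o(1)$. This agrees with the number of permutations without fixed points, which is asymptotic to $N!/{\rm e}$.

Next let $W$ be any distribution with the marginals (\ref{eq:Wmargins}), and take the canonical kernel $Q(a,b|\hp)=W(a,b)/\hp(a)\hp(b)$. Then (A3) holds, and (A4) holds with $R_1=R_2=p$. Under (A1) and (A2), this ensemble therefore reproduces the target correlations $W$ and has the entropy (\ref{eq:final}).

\subsection{Comparison with other derivations}

In \cite{RCS} both $S$ and $W$ are extracted from an integral representation of $Z$. To make that route rigorous one must control a complex integral whose dimension grows with the number of types. Maximising a stub count over tables avoids the integral, but one must then construct graphs with a nearly optimal table and control the terms $e_{ab}\log Q(a,b)$ for rare types. Neither task arises above. The shuffle starts from a graph that the ensemble itself supplies, and appendix \ref{app:W} involves only finitely many kernel values at a time. This is why no bound on $Q$ is required. In place of the coloured configuration model and local limit theory of \cite{BC,DA}, which serve a much more general purpose, we need only the inequality (\ref{eq:sandwich}).

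\section{Discussion}

Under (A1)--(A4), we have obtained the entropy of tailored directed graph ensembles from two uses of the exchange of end points. Exchanges that preserve the table show that the stub count is accurate. Exchanges that alter the table show which table is typical. The only analytical inputs are Stirling's formula and dominated convergence.

Two limitations should be noted. We obtain no rate for the $o(1)$ term in (\ref{eq:final}), because $W$ is identified by compactness. And if inadmissible degree sequences are dealt with by rejection, we have verified (A2) only in the cases listed in appendix \ref{app:degrees}. It would be of interest to find the finite size corrections for broad degree distributions, where a noticeable fraction of the arcs is heavy at realistic values of $N$.

\appendix

\section{Calculation of the limiting table}
\label{app:W}

Here we prove the second limit in (\ref{eq:limits}).

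\subsection{Detailed balance around a cycle}

A \emph{cycle} consists of $r\geq2$ distinct types $a_1,\ldots,a_r$ and $r$ distinct types $b_1,\ldots,b_r$, all in the support of $p$. Indices are read modulo $r$. Fix a cycle, put $q=\lambda x/(1-x)$, and condition on the degree sequence $\bk$. By (A3), if $N$ is large and $\|\hp-p\|$ is small, then $x<1$ and $q$ is bounded on the cells $(a_t,b_t)$ and $(a_{t+1},b_t)$. The estimates below are uniform over such sequences. Define
\[
A(\bc)=\prod_{t=1}^r\frac{e_{a_tb_t}}{N}\,q(a_{t+1},b_t),\qquad
B(\bc)=\prod_{t=1}^r\frac{e_{a_{t+1}b_t}}{N}\,q(a_t,b_t),\qquad f=A-B .
\]

A \emph{forward move} picks an arc $j_t\to i_t$ in each cell $(a_t,b_t)$ and replaces these by the arcs $j_t\to i_{t+1}$. A \emph{backward move} picks an arc $j_t\to i_{t+1}$ in each cell $(a_{t+1},b_t)$ and replaces these by the arcs $j_t\to i_t$. A move is permitted if no new arc is a loop or is already present. Permitted moves lead to graphs with the same degrees, and the two kinds undo each other. For a permitted forward move $\bc\to\bc'$, definition (\ref{eq:ensemble}) gives
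\begin{equation}
P(\bc|\bk)\prod_tq(a_{t+1},b_t)=P(\bc'|\bk)\prod_tq(a_t,b_t),
\label{eq:balance}
\end{equation}
also when some of the factors vanish.

Few choices are not permitted. Once $j_t\to i_t$ is chosen, the new arc $j_t\to i_{t+1}$ is ruled out only if $i_{t+1}$ is $j_t$ or an out-neighbour of $j_t$. This excludes at most $|b_t||a_{t+1}|$ arcs of the next cell. Each cell of the cycle holds $\order(N)$ arcs, so a graph has $\prod_te_{a_tb_t}+\order(N^{r-1})$ permitted forward moves. Likewise it has $\prod_te_{a_{t+1}b_t}+\order(N^{r-1})$ permitted backward moves. Also $f$ is bounded, and $f(\bc')=f(\bc)+\order(1/N)$.

Now multiply (\ref{eq:balance}) by $N^{-r}f(\bc)$, and sum over all graphs with degrees $\bk$ and their permitted forward moves. On the right-hand side we count these as backward moves from $\bc'$. In terms of conditional averages the result is $\bra fA\ket_{\bk}=\bra fB\ket_{\bk}+\order(1/N)$, that is
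\begin{equation}
\bra f^2\ket_{\bk}=\order(1/N).
\end{equation}
Together with (A2), this shows that $f\to0$ in probability for every cycle.

\subsection{Identification of the limit}

Suppose that for some cell $e_{ab}/N$ does not tend to $\kb W(a,b)$ in probability. There are countably many cycles. We can therefore choose graphs of growing size along which this entry stays away from $\kb W(a,b)$, while $\|\hp-p\|\to0$ and $f\to0$ for every cycle. Along a subsequence, every entry $e_{ab}/N$ tends to a limit $\kb V(a,b)$, and $V\neq W$. By (\ref{eq:margins}), for every $L$,
\[
0\leq\ain\hp(a)-\sum_{|b|\leq L}e_{ab}/N\leq\tau(L)+\|\hp-p\| .
\]
Hence $V$ has row sums $W_1$, and in the same way it has column sums $W_2$. Since $f\to0$ and $q\to Q$, every cycle satisfies
\begin{equation}
\prod_tV(a_t,b_t)\,Q(a_{t+1},b_t)=\prod_tV(a_{t+1},b_t)\,Q(a_t,b_t).
\label{eq:cycleQ}
\end{equation}
Multiplication by $\prod_tR_1(a_t)R_2(b_t)$ turns this into
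\begin{equation}
\prod_tV(a_t,b_t)\,W(a_{t+1},b_t)=\prod_tW(a_t,b_t)\,V(a_{t+1},b_t).
\label{eq:cycleW}
\end{equation}

Draw an arrow from row $a$ to column $b$ where $V(a,b)>W(a,b)$, and from column $b$ to row $a$ where $V(a,b)<W(a,b)$. Let each arrow carry the flow $|V(a,b)-W(a,b)|$. The total flow is finite, and since $V$ and $W$ have equal marginals it is conserved at every row and column. Take any arrow, and let $U$ be the set of rows and columns reachable from its end point, including that point. No flow leaves $U$, so none enters it, and thus $U$ contains the starting point of the arrow. There is therefore a closed path of arrows. A shortest one is a cycle $a_1\to b_1\to a_2\to\cdots\to b_r\to a_1$, with
\[
V(a_t,b_t)>W(a_t,b_t)\geq0,\qquad W(a_{t+1},b_t)>V(a_{t+1},b_t)\geq0\qquad\mbox{for all }t .
\]
The left-hand side of (\ref{eq:cycleW}) is then strictly larger than the right-hand side. This contradiction proves (\ref{eq:limits}).

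We remark that (A4) follows from (A1)--(A3) if $Q(a,b)>0$ whenever $W_1(a)W_2(b)>0$. A limit $V$ that has the marginals $W_1,W_2$ and satisfies (\ref{eq:cycleQ}) can be extracted as above without using (A4), and the case $r=2$ says that $V/Q$ has rank one on these cells.

\section{Admissible degree sequences from independent draws}
\label{app:degrees}

We check (A2) for two ways of handling inadmissible draws, assuming (A1) throughout. We say that the weights are \emph{positive} if $w(\bc)>0$ for every graph. This is the case for a strictly positive kernel with link probabilities kept below 1. A degree sequence is \emph{balanced} if its in- and out-degrees have equal totals.

We will construct graphs by repairing multigraphs. If an arc is a loop or has a duplicate, we exchange its tail with that of an arc not blocked for it. This raises the number of distinct arcs that are not loops, since at most one is lost and two are gained. If an unblocked partner is always available, the process ends in a graph.

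In particular, balanced sequences with $\|\hp-p\|\to0$ belong to graphs once $N$ is large (compare \cite{CO}). To see this, pair the stubs arbitrarily. For every $L$, any $n$ nodes carry at most $Ln+N\tau(L)+N\|\hp-p\|$ stubs, so $o(N)$ nodes carry $o(N)$ stubs. Each node thus has $o(N)$ neighbours, and only $o(N)$ of the $\kb N+o(N)$ arcs are blocked for any given arc.

\subsection{Moving to the nearest admissible distribution}

Draw independent degrees, with empirical distribution $\tilde{p}$. Among the empirical distributions of admissible sequences choose one, $\hp$, that minimises $\|\hp-\tilde{p}\|$, and assign its types to the nodes in uniformly random order. For any admissible competitor $p^\star$ we have
\[
\|\hp-p\|\leq\|p^\star-p\|+2\|\tilde{p}-p\| .
\]
By (\ref{eq:iid}), assumption (A2) then holds as soon as there are admissible $p^\star$ with $\|p^\star-p\|=o(1/\log N)$. This condition is clearly also necessary. So for any kernel, this convention satisfies (A2) if any law $\mu$ does.

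For positive weights such $p^\star$ exist for every $p$ obeying (A1). By (\ref{eq:iid}) there are sequences with $\|\tilde{p}-p\|=o(1/\log N)$, and their two degree totals differ by at most $N\|\tilde{p}-p\|$. Give the missing stubs to a node with the smallest $|\vec{k}_i|$. This moves $\tilde{p}$ by at most $\|\tilde{p}-p\|+\order(1/N)$ and yields a balanced sequence, which is admissible for large $N$.

For kernels with zeros some existence assumption is unavoidable. Take $p(t,1)={\rm e}^{-1}/t!$ for $t\geq0$, and the canonical kernel of $W((t+1,1),(t,1))=p(t,1)$, with zero link probability in all other cells. Then (A1), (A3) and (A4) hold. Yet every arc must be followed by an arc to a node of still larger in-degree, so only the empty graph has nonzero weight.

\subsection{Rejecting inadmissible draws}

Now let $\mu$ be the law of independent draws conditioned on admissibility. We treat two cases.

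\medskip\noindent
\emph{Positive weights.} Let $X_n$ be the sum of $n$ independent copies of $\xi=k^{\rm in}-k^{\rm out}$. Suppose that, for a constant $C$ and the sizes $N$ considered,
\begin{equation}
\max_y\Prob(X_{\lfloor N/2\rfloor}=y)\leq C\,\Prob(X_N=0).
\label{eq:llt}
\end{equation}
We use the standard device of splitting a random walk bridge in two. Given the degrees in either half of the nodes, the probability of balance is at most the left-hand side of (\ref{eq:llt}). Conditional on balance, the law of each half is therefore at most $C$ times the independent law. Applying (\ref{eq:iid}) to the two halves shows that $\|\hp-p\|$ has conditional mean $o(1/\log N)$. By Markov's inequality and the repair argument, a balanced draw is then admissible with probability tending to one. Conditioning on this further event preserves the estimate, so (A2) holds.

Condition (\ref{eq:llt}) is trivial if $\xi=0$. It also holds if $\xi$ has finite variance, or more generally if $X_n/B_n$ converges in law, for some constants $B_n$, to a stable density $g$ of index in $(1,2]$. Let $\xi$ take its values in $\xi_0+h\mathbb{Z}$ with $h$ maximal. Gnedenko's local limit theorem \cite{IL} states that $B_n\Prob(X_n=y)/h-g(y/B_n)\to0$ uniformly in $y\in n\xi_0+h\mathbb{Z}$. Here $g$ is bounded, $g(0)>0$, and $B_N/B_{\lfloor N/2\rfloor}$ is bounded. This gives (\ref{eq:llt}) for all large $N$ with $N\xi_0\in h\mathbb{Z}$, and for other $N$ no draw is balanced.

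\medskip\noindent
\emph{Bounded degrees, zeros allowed.} Let $p$ have finite support, assume (A3) and (A4), and let $x$ vanish wherever $Q$ does. Consider the sizes $N$ for which some draw is admissible. Regard (\ref{eq:margins}) and $\sum_an_a=N$ as linear equations for the $n_a$ with $p(a)>0$ and the $e_{ab}$ with $W(a,b)>0$. They have the real solution $(Np,N\kb W)$. They also have an integer solution, given by any graph of nonzero weight with types in the support of $p$, because $W(a,b)>0$ wherever $W_1(a)Q(a,b)W_2(b)>0$.

The homogeneous system has a basis of integer vectors that does not depend on $N$. Expanding the difference of the two solutions in this basis and rounding the coefficients gives an integer solution within $\order(1)$ of $(Np,N\kb W)$. Take any filling of this table, as in section \ref{sec:shuffle}. Each nonempty cell holds a number of arcs proportional to $N$, and only $\order(1)$ arcs are blocked for any given arc. We can therefore repair the multigraph by exchanges within cells, which preserve the table. For large $N$ the resulting graph has nonzero weight by (A3).

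By Stirling's formula, independent draws produce its counts $n_a$ with probability at least $N^{-C}$ for some constant $C$. By Hoeffding's inequality, they give $\|\tilde{p}-p\|>N^{-1/4}$ with probability $\order({\rm e}^{-\gamma\sqrt{N}})$ for some $\gamma>0$. Hence $\bra\|\hp-p\|\ket=\order(N^{-1/4})$, and (A2) holds.

\end{document}
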